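\documentclass[12pt,leqno]{amsart}
\usepackage{a4,latexsym,amssymb,amsfonts}
\usepackage{enumerate}
\numberwithin{equation}{section}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{defi}[theo]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{ass}[theo]{Assumptions}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\TT}{\mathbb T}
\newcommand{\e}{\varepsilon}
\newcommand{\pp}{\mathsf p}
\newcommand{\mm}{\mathfrak m}
\newcommand{\cc}{\mathbf c}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
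\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Chaos in Optimal Investment with Vintage Capital]{Chaos and approximate realization of vector fields in Optimal Investment with Vintage Capital}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the long run behavior of optimal investment with vintage capital, with finite lifetime, concave revenue and linear-quadratic costs. The problem is strictly concave and has exactly one equilibrium point. Fix any positive discount rate, and any concave revenue with Lipschitz derivative which, near some positive output level, is smooth and increasing with nonzero third derivative; $\ln(1+Q)$ is an example. Let a smooth vector field on a compact trapping domain of any dimension be given. We choose three cost coefficients and the productivity of capital as a function of age, so that near the equilibrium there is a locally exponentially attracting manifold of optimal trajectories. On it the trajectories follow the given field, up to an arbitrarily small error, a slowing of time and a torus of fast phases. The productivity profile can be taken strictly log-concave, or uniformly close to a straight line. Adjustment costs are small for new capital and large for used capital. As a consequence, attracting chaotic dynamics and arbitrarily many coexisting stable cycles occur for open sets of data, even though the equilibrium is locally exponentially stable.
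\end{abstract}
\maketitle

\begin{small}
{\bf Subj-class:} Optimization and Control\\
{\bf MSC-class:} 49K20, 37L10, 37G05, 37N40, 91B62.
\end{small}

\section{Introduction}

The subject of this paper is the asymptotic behavior of optimal trajectories in the vintage capital model of Barucci and Gozzi \cite{BG1,BG2}, with concave revenue. The stock $y(t,s)$ of capital of age $s\in[0,\bar s]$ evolves by
\begin{equation}\label{state}
\begin{cases}
\partial_t y(t,s)+\partial_s y(t,s)+\mu y(t,s)=u_1(t,s),\\
y(t,0)=u_0(t),\qquad y(0,s)=x(s),
\end{cases}
\end{equation}
where $u_0$ and $u_1$ are the investments in new and in used capital. Output is $Q(t)=\int_0^{\bar s}\alpha(s)y(t,s)\,ds$, and we call $\alpha$ the \emph{productivity profile}. The firm maximizes
\begin{equation}\label{profit}
\int_0^{\infty}e^{-\lambda t}\Big[R(Q)-\beta_0u_0^2-q_0u_0-\int_0^{\bar s}\big(\beta_1u_1^2+q_1(s)u_1\big)\,ds\Big]dt .
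\end{equation}

Faggian \cite[Section 5]{Fa} showed that this problem has exactly one equilibrium point, determined by one scalar equation. She worked it out for quadratic revenue and for
\begin{equation}\label{examples}
R(Q)=\ln(1+Q),\qquad R(Q)=(1+Q)^{\varsigma}-1\quad(0<\varsigma<1),
\end{equation}
both continued linearly for $Q<0$. She left open what optimal trajectories do in the long run. There are good reasons to expect simple behavior: the problem is strictly concave, the equilibrium is unique, all capital dies in finite time, and the only nonlinearity in the optimality system is a monotone function of one real variable.

We prove that, on the contrary, these very examples approximately reproduce every finite dimensional dynamics, at every positive discount rate. Fix $\lambda$, $\mu$, $\bar s$, $q_1$, and a concave revenue with Lipschitz derivative which is smooth near some $Q_*>0$ where $R'>0$ and $R'''\neq0$. Let $X$ be a vector field pointing into a compact domain $D\subset\RR^n$. Theorem \ref{main} gives a profile $\alpha$ and numbers $\beta_0,\beta_1,q_0>0$ for which the optimal trajectories have a locally attracting invariant manifold, diffeomorphic to $D\times\TT^n$. On this manifold output is, to first order, its equilibrium value plus $n$ waves. The squared amplitudes of the waves follow $X$ on a slow time scale, with an error as small as we wish. The profile is an arbitrarily small modification of a reference profile, which may be any smooth decreasing one vanishing at $\bar s$, or a suitable single-humped one. The conclusions hold on an open set of data.

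In Section \ref{sec:ex} we deduce that the model can have attracting chaotic dynamics, or arbitrarily many stable cycles, while its only equilibrium is locally exponentially stable. Thus computing the equilibrium and verifying its local stability do not determine the long run.

The result has the following limits. The realization is approximate, and attraction is local. The construction takes $\beta_0$ small and $\beta_1$ large, and the modification of the profile oscillates rapidly. The manifold lies close to the equilibrium. For the revenues \eqref{examples}, however, if one accepts a small equilibrium output, investment in new capital can be made to swing between almost zero and almost twice its equilibrium value (Proposition \ref{large}).

The difficulty is that the nonlinearity is prescribed, so that only a linear observation of the state is available to shape the dynamics. In Section \ref{sec:red} we reduce the optimality system near a degenerate equilibrium to an ordinary differential equation with $n$ frequencies $\omega_j$. In Section \ref{sec:prof} we prescribe the frequency response of the firm at the combination frequencies $m\cdot\omega$, without creating unstable modes. In Section \ref{sec:nf} we show that, for a suitable real response, the amplitudes are constant to any chosen order. We then compute exactly how small imaginary parts of the response make the amplitudes drift (formula \eqref{golden}), and find that they generate every polynomial growth rate.

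\subsection{Bibliographical notes}
Dynamic Programming and the Maximum Principle for the model are developed in \cite{FaGo,FaMP}, and technological progress is studied in \cite{FHKV}; see \cite{FFFG} for a recent survey. The closest work after \cite{Fa} is by Faggian, Gozzi and Kort \cite{FGK}. They prove existence and uniqueness of the equilibrium for general convex costs and give sufficient conditions for stability. Optimal cycles were obtained by Benhabib and Nishimura \cite{BN} in multisector models, and by Benhabib and Rustichini \cite{BR} in a growth model with vintages. We know of no earlier realization or chaos theorem for \eqref{state}--\eqref{profit}.

Boldrin and Montrucchio \cite{BM} proved that every smooth map of a compact convex set is the optimal policy of some concave problem; see \cite{So} for continuous time. There the payoff is built from the desired dynamics, and discounting must be heavy enough. Chaos under mild discounting was obtained in \cite{NSY,MS}, again by constructing the payoff. Here the revenue, the form of the costs and the discount rate are all given beforehand.

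Realization of vector fields on center manifolds is an established method for parabolic and delay equations \cite{Po,FM}. The nearest result of this kind is due to Choi and LeBlanc \cite{CL}, who realize the amplitude equations of a multiple Hopf bifurcation in a scalar delay equation by choosing the nonlinearity. Prescribing the critical eigenvalues of a delay equation is treated in \cite{BL}. Vakulenko \cite{Va} obtains realization with a fixed nonlinearity in a fluid model. Our reduction follows the scheme of \cite{VvG} and of Faye and Scheel \cite{FS}. We include the proof because we also need attraction for the control problem. Formula \eqref{golden} was suggested by the nonlinear Fermi golden rule of \cite{Si,SW}.

\section{Preliminaries}

We set $H=L^2(0,\bar s)$, $U=\RR\times H$ and $\TT=\RR/2\pi\mathbb Z$. Admissible controls are the elements of $L^2_\lambda=L^2([0,\infty),e^{-\lambda t}dt;U)$. We write $\hat f(\zeta)=\int_\RR e^{-\zeta t}f(t)\,dt$, functions on an interval being extended by zero, and
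$$\Sigma=\{\zeta\in\CC:\ 0\le\re\zeta\le\lambda\}.$$

\begin{ass}\label{ass}
\begin{enumerate}
\item[1.] $\lambda>0$, $\mu\ge0$ and $0<\bar s<\infty$.
\item[2.] $R\in C^1(\RR)$ is concave and $R'$ is Lipschitz.
\item[3.] $\alpha\in H^1(0,\bar s)$, $\alpha\ge0$, $\alpha(\bar s)=0$; $\beta_0,\beta_1>0$; $q_0\in\RR$; $q_1\in L^\infty(0,\bar s)$.
\end{enumerate}
\end{ass}

These hold throughout. We call $(\alpha,\beta_0,\beta_1,q_0,q_1)$ the \emph{data}, and measure changes of $\alpha$ and $q_1$ in the supremum norm. We put $\kappa=1/(2\beta_1)$.

The mild solution of \eqref{state} belongs to $C([0,\infty);H)$ and is given by
\begin{equation}\label{y}
y(t,s)=e^{-\mu t}x(s-t)+e^{-\mu s}u_0(t-s)+\int_0^se^{-\mu\tau}u_1(t-\tau,s-\tau)\,d\tau .
\end{equation}
The first term vanishes for $t\ge\bar s$. Let $k(s,\tau)=e^{-\mu\tau}\alpha(s+\tau)$ for $\tau\ge0$, and $k(s,\tau)=0$ for $\tau<0$. Define
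\begin{equation}\label{gamma}
\gamma_s(t)=\int_0^{\bar s}e^{-\lambda\tau}k(s,\tau)k(s,t+\tau)\,d\tau,\qquad
\gamma=\frac{\gamma_0}{2\beta_0}+\kappa\int_0^{\bar s}\gamma_s\,ds .
\end{equation}
These kernels are nonnegative and supported in $[-\bar s,\bar s]$. Moreover
\begin{equation}\label{K}
\hat\gamma_0(\zeta)=K(\zeta)K(\lambda-\zeta),\qquad K(\zeta):=\int_0^{\bar s}e^{-(\zeta+\mu)s}\alpha(s)\,ds .
\end{equation}
Finally we set
$$c_1=\hat\gamma(0),\qquad c_2=-\frac{q_0K(0)}{2\beta_0}-\kappa\int_0^{\bar s}\!\!\int_0^{\bar s}q_1(s)k(s,\tau)\,d\tau\,ds .$$

The next lemma is essentially contained in \cite{Fa,FaMP,FGK}.

\begin{lemma}\label{basic}
$(i)$ For each $x\in H$ there is a unique optimal control. An admissible control is optimal if and only if
\begin{equation}\label{mp}
\begin{gathered}
u_0(t)=\frac{\pi(t,0)-q_0}{2\beta_0},\qquad u_1(t,s)=\kappa\big(\pi(t,s)-q_1(s)\big),\\
\text{where}\quad\pi(t,s)=\int_0^{\bar s}e^{-\lambda\tau}k(s,\tau)R'(Q(t+\tau))\,d\tau .
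\end{gathered}
\end{equation}

$(ii)$ The optimal trajectories define a semiflow $S(t)$ on $H$, and
\begin{equation}\label{lip}
|S(t)x-S(t)x'|_H\le Ce^{\lambda t/2}|x-x'|_H .
\end{equation}

$(iii)$ For $t\ge\bar s$ the optimal output satisfies $Q=c_2+\gamma*R'(Q)$.

$(iv)$ The semiflow has a unique equilibrium point $\bar x$. Its output is the unique solution of $\bar Q=c_2+c_1R'(\bar Q)$, and depends continuously on the data.
\end{lemma}

\begin{proof}
By \eqref{y},
$$Q(t)=\int_0^{\bar s}\!k(s,t)x(s)\,ds+\int_0^t\!\Big[k(0,\tau)u_0(t-\tau)+\int_0^{\bar s}\!k(s,\tau)u_1(t-\tau,s)\,ds\Big]d\tau .$$
Hence \eqref{profit} is a strongly concave $C^1$ function of $u\in L^2_\lambda$, whose gradient vanishes exactly when \eqref{mp} holds. The gradient is Lipschitz in $x$, so the maximizer is too, and \eqref{y} gives \eqref{lip}. The conditions \eqref{mp} are preserved by forward time shifts, so $S$ is a semiflow. Inserting \eqref{mp} in the formula for $Q$ gives $(iii)$.

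At an equilibrium $Q$ is constant, hence so are the controls, and they determine the state by \eqref{y}. Conversely, a solution $\bar Q$ of the scalar equation gives in this way a constant solution of \eqref{state} and \eqref{mp}. Since $Q\mapsto Q-c_1R'(Q)$ is continuous and increases with slope at least one, $(iv)$ follows.
\end{proof}

When $R$ has at most linear growth, as in \eqref{examples}, $S(t)$ is the solution operator of the closed loop equation of \cite{Fa,FaGo}. We shall only use \eqref{mp}.

\section{The main result}

\begin{defi}\label{ref}
Let $\nu\ge0$ be an integer. A \emph{reference profile of order $\nu$} is a function $\alpha_*\in C^\infty[0,\bar s]$, positive on $(0,\bar s)$, which vanishes to order exactly $\nu$ at $0$ and to order at least $\nu+1$ at $\bar s$, and whose transform $K_*$, given by \eqref{K}, has no zeros in $\Sigma$.
\end{defi}

Order $\nu=0$ means $\alpha_*(0)>0$. Integration by parts, which uses only the behavior at the endpoints, gives
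\begin{equation}\label{asym}
\zeta^{\nu+1}K_*(\zeta)\to c_*:=\alpha_*^{(\nu)}(0)>0\quad\text{as }|\zeta|\to\infty\text{ with }\re\zeta\text{ bounded below.}
\end{equation}

\begin{rem}\label{refex}
(a) Suppose $\alpha_*$ is smooth, positive on $[0,\bar s)$ and zero at $\bar s$, and that $k_*=e^{-\mu s}\alpha_*$ is nonincreasing. Then $\alpha_*$ is a reference profile of order $0$. Indeed $K_*(0)>0$, and $\zeta K_*(\zeta)=\int_0^{\bar s}(-k_*')(1-e^{-\zeta s})\,ds$ has positive real part on $\Sigma\setminus\{0\}$. The straight line $\bar s-s$ is an example.

(b) The function $s^\nu(\bar s-s)^{\nu+1}e^{-Bs}$ is a reference profile of order $\nu$ for large $B$, by \eqref{asym} applied to the case $B=0$. The second derivative of its logarithm is bounded above by a negative constant. So for $\nu\ge2$ and small $\eta$, the profile given by the next theorem is strictly log-concave: productivity first rises with age, as under learning, and then declines.
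\end{rem}

\begin{theo}\label{main}
Fix $\lambda,\mu,\bar s,R,q_1$ as in Assumptions \ref{ass}. Suppose that $R$ is $C^\infty$ near a point $Q_*>0$, with $R'(Q_*)>0$ and $R'''(Q_*)\ne0$. Let $\alpha_*$ be a reference profile of order $\nu$.

Let $n,r\ge1$ be integers and let $D\subset\RR^n$ be a compact domain with smooth boundary. Let $X$ be a $C^r$ vector field near $D$ which points strictly inward on $\partial D$, and let $0<\eta<1$.

Then there are $\psi\in C_c^\infty(0,\bar s)$ with $\|\psi\|_{C^\nu}<\eta$, numbers $\beta_0,\beta_1,q_0,\e>0$ and a vector $\omega\in(1,\infty)^n$ such that the problem with profile $\alpha=\alpha_*(1+\psi)$ has the following properties.
\begin{enumerate}[$(i)$]
\item There is a $C^r$ embedding of $D\times\TT^n$ in $H$ whose image $\cM$ is forward invariant under $S(t)$. In the coordinates $(\xi,\theta)\in D\times\TT^n$, the optimal trajectories in $\cM$ are the solutions of
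\begin{equation}\label{flow}
\dot\xi=\e\big(X(\xi)+E_1(\xi,\theta)\big),\qquad \dot\theta=\omega+E_2(\xi,\theta),
\end{equation}
where $\|E_i\|_{C^r}<\eta$ and $\|\partial_\theta E_i\|_{C^0}<\eta\e$ for $i=1,2$.
\item There are $C,\sigma>0$ and a neighborhood of $\cM$ in $H$ such that, for each $x$ in it, some $x'\in\cM$ satisfies
$$|S(t+1)x-S(t)x'|_H\le Ce^{-\sigma t}\dist(x,\cM),\qquad t\ge0 .$$
\item Along the trajectories in $\cM$, the investment $u_0$, the capital stock $y$ and the marginal revenue $R'(Q)$ are bounded below by a positive constant.
\item The unique equilibrium point lies outside $\cM$ and is locally exponentially stable in $H$.
\end{enumerate}
Properties $(i)$--$(iv)$ hold, with the same $\e$ and $\omega$, for all data sufficiently close to these.
\end{theo}

\begin{rem}
The condition on $R'''$ cannot simply be dropped. For quadratic $R$ the maps $S(t)$ are affine, so that $(iv)$ forces all trajectories to converge to $\bar x$.

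By $(iii)$, the trajectories in $\cM$ remain optimal if the constraints $y\ge0$ and $u_0\ge0$ are imposed. If $q_1=0$, the same is true of the constraint $u_1\ge0$.
\end{rem}

The proof takes the next three sections. Since $R''\le0$ and $R'''(Q_*)\neq0$, we have $g:=-R''(Q_*)>0$. We define $N$ by
$$R'(Q_*+v)=R'(Q_*)+g\big(N(v)-v\big).$$
Its Taylor series at $0$ is $\sum_{l\ge2}N_lv^l$, with $N_2\neq0$.

\section{Optimal trajectories near a critical equilibrium point}\label{sec:red}

\begin{defi}
A real kernel $G_0\in L^1(-\bar s,\bar s)$ is \emph{critical}, with distinct frequencies $\omega_1,\dots,\omega_n>0$, if $\hat G_0(\zeta)=O(|\zeta|^{-2})$ in vertical strips, and the zeros of $\Delta=1+\hat G_0$ in $0\le\re\zeta\le\lambda/2$ are exactly the points $\pm i\omega_j$, all of them simple.
\end{defi}

In this section we fix a critical kernel $G_0$ and an integer $L\ge2$.

Multiplying $N$ by a cutoff at scale $\delta$, we obtain $\tilde N\in C_c^\infty(\RR)$ with $\tilde N=N$ on $[-\delta,\delta]$ and $\sup|\tilde N'|=O(\delta)$. For small $\delta$ it corresponds to a concave revenue $\tilde R$, whose optimal semiflow we denote by $\tilde S$. By Lemma \ref{basic}$(i)$,
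\begin{equation}\label{transfer}
\begin{gathered}
\text{a trajectory of $\tilde S$ with $|Q(t)-Q_*|\le\delta$ for all $t\ge0$}\\
\text{is also a trajectory of $S$.}
\end{gathered}
\end{equation}

To given data we associate the \emph{parameter}
$$\pp=(G,\bar v)=(g\gamma,\ \bar Q-Q_*)\in L^1(-\bar s,\bar s)\times\RR .$$
We consider parameters near $\pp_0=(G_0,0)$, so that $|\bar v|<\delta$ and the two semiflows have the same equilibrium. In terms of $v=Q-\bar Q$, the equation in Lemma \ref{basic}$(iii)$ for $\tilde R$ reads
\begin{equation}\label{conv}
v+G_0*v=\cN_\pp(v):=(G_0-G)*v+G*\big(\tilde N(\bar v+v)-\tilde N(\bar v)\big).
\end{equation}
We first study \eqref{conv} on the whole line, for arbitrary $\pp$ near $\pp_0$. Pointwise,
\begin{equation}\label{Nlip}
|\cN_\pp(v)-\cN_\pp(w)|\le\big(|G-G_0|+\sup|\tilde N'|\,|G|\big)*|v-w| .
\end{equation}

Choose $\sigma\in(0,\lambda/2)$ so that $\Delta$ has no further zeros in $-2\sigma\le\re\zeta\le\lambda/2+\sigma$, and put $\varrho_j=1/\Delta'(i\omega_j)$. The function
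$$\frac1{\Delta(\zeta)}-1-\sum_j\Big(\frac{\varrho_j}{\zeta-i\omega_j}+\frac{\bar\varrho_j}{\zeta+i\omega_j}\Big)$$
is holomorphic on this strip, where it equals $\mathrm{const}/(\zeta+3\sigma)+O(|\zeta|^{-2})$. By inversion on the two boundary lines, it is the transform of a real function $J$ with $|J(t)|\le C\min\{e^{-2\sigma t},e^{(\lambda/2+\sigma)t}\}$.

For $-\sigma\le a\le a'\le\lambda/2$, let $\cC[a,a']$ be the space of continuous $v:\RR\to\RR$ with finite norm $\sup|v(t)|/(e^{at}+e^{a't})$. All these spaces embed in $\cC:=\cC[-\sigma,\lambda/2]$. For $z\in\CC^n$ and $h\in\cC$ we set
\begin{gather*}
v_z(t)=2\re\sum_jz_je^{i\omega_jt},\\
\cT h(t)=h(t)+J*h(t)+2\re\sum_j\varrho_j\int_0^te^{i\omega_j(t-\tau)}h(\tau)\,d\tau .
\end{gather*}

\begin{lemma}\label{linear}
For $a\ne0$, the operator $v\mapsto v+G_0*v$ has a bounded inverse on $\cC[a,a]$. If $a<0<a'$, then $\cT$ is bounded on $\cC[a,a']$, and the solutions of $v+G_0*v=h$ in this space are exactly the functions $v_z+\cT h$, $z\in\CC^n$.
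\end{lemma}

\begin{proof}
In the definition of $\cT$, replace the lower limit $0$ by $-\infty$ if $a>0$ and by $+\infty$ if $a<0$. The result is a bounded convolution operator on $\cC[a,a]$, whose symbol on the line $\re\zeta=a$ is $1/\Delta$. It is therefore the required inverse. Applied to any $h$, it differs from $\cT h$ by a function $v_z$, and $v_z+G_0*v_z=0$. The second assertion follows by splitting $v$ and $h$ according to $\cC[a,a']=\cC[a,a]+\cC[a',a']$.
\end{proof}

\begin{prop}\label{center}
Let $\delta$ and a neighborhood $\mathcal P$ of $\pp_0$ be small enough. For $z\in\CC^n$ and $\pp\in\mathcal P$ the equation
\begin{equation}\label{fix}
v=v_z+\cT\cN_\pp(v)
\end{equation}
has a unique solution $v(\cdot;z)\in\cC$, and these are all the solutions of \eqref{conv} in $\cC$. They lie in $\cC[-\sigma,\sigma]$ and are Lipschitz in $z$. Their restrictions to $[-\bar s,\bar s]$ are $C^L$ functions of $(z,\pp)$, with values in $C[-\bar s,\bar s]$.

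Moreover $v(t+\cdot\,;z)=v(\cdot\,;\phi_tz)$, where $\phi_t$ is the flow of a vector field $F(z,\pp)$ of class $C^L$. Setting $\cV(z,\pp)=v(0;z)$, we have $F(0,\pp)=0$, $\cV(0,\pp)=0$, and
\begin{equation}\label{linpart}
F_j(z,\pp_0)=i\omega_jz_j+O(|z|^2),\qquad \cV(z,\pp_0)=\sum_j(z_j+\bar z_j)+O(|z|^2).
\end{equation}
\end{prop}

\begin{proof}
Let $\sigma_1=\sigma/(L+1)$ and $\cC_l=\cC[-l\sigma_1,l\sigma_1]$ for $1\le l\le L+1$. By \eqref{Nlip} we can choose $\delta$ and $\mathcal P$ so that $\cT\cN_\pp$ has Lipschitz constant at most $1/2$ on $\cC$ and on each $\cC_l$. For later use we also require that the convolution in \eqref{Nlip} and the inverse in Lemma \ref{linear} have norms on $\cC[-\sigma,-\sigma]$ whose product is at most $1/2$. Existence, uniqueness, Lipschitz dependence and the description of all solutions follow.

Let $v^0=0$ and $v^{k+1}=v_z+\cT\cN_\pp(v^k)$, with $z$ in a bounded set. The iterates converge in $\cC_1$, uniformly in $(z,\pp)$. Differentiate the recursion $l$ times with respect to $(z,\pp)$, where $1\le l\le L+1$. The derivative $\partial^lv^k$ enters through a linear operator of norm at most $1/2$ on $\cC_l$. Apart from $\partial^lv_z$, each remaining term is $\cT$ applied to the convolution of a kernel in $L^1(-\bar s,\bar s)$ with one of the following:
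\begin{itemize}
\item $v^k$ itself, which occurs only for $l=1$;
\item a bounded function times a product of derivatives of $v^k$, whose orders are less than $l$ and add up to at most $l$.
\end{itemize}
Induction on $l$ shows that $\partial^lv^k$ is bounded in $\cC_l$, uniformly in $k$. At each step these bounds also justify differentiation under the integrals. By the interpolation inequalities for intermediate derivatives, the derivatives of order at most $L$ converge, locally uniformly in $(t,z,\pp)$. This proves the $C^L$ dependence.

Finally, let $v=v(\cdot;z)$, and let $z_j(t)$ solve $\dot z_j=i\omega_jz_j+\varrho_j\cN_\pp(v)(t)$ with initial value $z_j$. Since $\cN_\pp$ commutes with translations, $v(t+\cdot)$ solves \eqref{fix} with $z(t)$ in place of $z$. So we may take
$$F_j(z,\pp)=i\omega_jz_j+\varrho_j\,\cN_\pp\big(v(\cdot;z)\big)(0).$$
We have $v(\cdot;0)=0$, and \eqref{linpart} follows from $\tilde N'(0)=0$.
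\end{proof}

We now return to the control problem.

\begin{prop}\label{track}
For data with parameter in $\mathcal P$ there is a Lipschitz map $\cY:\CC^n\to H$ of class $C^L$, with $\cY(0)=\bar x$ and $\tilde S(t)\cY(z)=\cY(\phi_tz)$. For all $x\in H$ and $z'\in\CC^n$ there is $z\in\CC^n$ such that
\begin{equation}\label{tracking}
|z-z'|+\sup_{t\ge0}e^{\sigma t}|\tilde S(t)x-\cY(\phi_tz)|_H\le C|x-\cY(z')|_H ,
\end{equation}
with $C$ independent of $x$ and $z'$.
\end{prop}

\begin{proof}
Put $Q=\bar Q+v(\cdot;z)$. For all $t\in\RR$, define $u$ by \eqref{mp} with $\tilde R$ in place of $R$, and define $y$ by \eqref{y} without its first term. Set $\cY(z)=y(0)$. By \eqref{conv}, the output of $y(t)$ is $Q(t)$. Since $\sigma<\lambda/2$, the restriction of $u$ to $t\ge0$ is admissible, and by Lemma \ref{basic} it is optimal from $y(0)$. Hence $\tilde S(t)\cY(z)=y(t)=\cY(\phi_tz)$. We have
\begin{equation}\label{B}
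\cY(z)=\bar x+\mathcal B\big[\tilde N(\bar v+v)-\tilde N(\bar v)-v\big],\qquad v=v(\cdot;z),
\end{equation}
where $\mathcal B:C[-\bar s,\bar s]\to C[0,\bar s]$ is a bounded linear operator, depending continuously on $(\alpha,\beta_0,\kappa)$ up to $\kappa=0$. So $\cY$ has the stated regularity.

Now let $d_0=|x-\cY(z')|_H$, and let $\bar Q+v^x(t)$ be the output of $\tilde S(t)x$. Take a continuous function $\vartheta$ equal to $0$ for $t\le0$ and to $1$ for $t\ge\bar s$, and set
$$v^\sharp=v(\cdot;z')+\vartheta\,\big(v^x-v(\cdot;z')\big).$$
By \eqref{lip}, $\|v^\sharp-v(\cdot;z')\|_{\cC}\le Cd_0$. The residual $h=v^\sharp+G_0*v^\sharp-\cN_\pp(v^\sharp)$ vanishes outside $[-\bar s,2\bar s]$ by Lemma \ref{basic}$(iii)$, and $|h|\le Cd_0$. By the contraction principle, the equation
$$w+G_0*w=\cN_\pp(v^\sharp+w)-\cN_\pp(v^\sharp)-h$$
has a solution with $|w(t)|\le Cd_0e^{-\sigma t}$ on $\RR$.

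Then $v^\sharp+w\in\cC$ solves \eqref{conv}, so it equals $v(\cdot;z)$ for some $z$. Since $\|v(\cdot;z)-v(\cdot;z')\|_\cC\le Cd_0$, equation \eqref{fix} gives $|z-z'|\le Cd_0$. For $t\ge2\bar s$, both states in \eqref{tracking} are obtained by formula \eqref{B} from their outputs on $[t-\bar s,t+\bar s]$, and these outputs differ by $w$. For $t\le2\bar s$ we use \eqref{lip} and $|x-\cY(z)|_H\le Cd_0$.
\end{proof}

\section{Profiles with prescribed frequency response}\label{sec:prof}

Fix integers $n,d\ge1$. By the \emph{jet} of a function at a point we mean its Taylor polynomial of degree $d$, and $\equiv$ denotes equality modulo $\zeta^{d+1}$. For $m\in\mathbb Z^n$ we put $|m|=\sum|m_j|$ and $\omega_m=m\cdot\omega$. The unit vectors are $e_j$, and
$$\cZ=\{m\in\mathbb Z^n:\ 1\le|m|\le2d+1\}.$$
The letter $b$ denotes a real vector $(b_m)_{m\in\cZ}$ with $b_{-m}=-b_m$.

\begin{prop}\label{profile}
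Let $\alpha_*$ be a reference profile of order $\nu$ and let $\eta_1>0$. There are rationally independent $\omega_1,\dots,\omega_n>1$, a number $\beta_0\in(0,\eta_1)$, numbers $a_m=a_{-m}>0$ for $m\in\cZ$, and an affine family of real functions $\psi_b\in C_c^\infty(0,\bar s)$ with $\|\psi_0\|_{C^\nu}<\eta_1$, with the following properties. Let $G_b=g\gamma_0/(2\beta_0)$ be computed from the profile $\alpha_*(1+\psi_b)$. Then $G_0$ is critical with frequencies $\omega_j$, the jet of $\hat G_b$ at $0$ does not depend on $b$, and
\begin{equation}\label{jets}
\begin{aligned}
\hat G_b(i\omega_j+\zeta)&\equiv-1+ib_{e_j}+ia_{e_j}\zeta,&& 1\le j\le n,\\
\hat G_b(i\omega_m+\zeta)&\equiv a_m+ib_m,&& m\in\cZ,\ |m|\ge2 .
\end{aligned}
\end{equation}
The vector $(a_m)_{|m|\ge2}$, with one entry for each pair $\pm m$, can be chosen freely in a nonempty open set.
\end{prop}

We shall repeatedly use an interpolation fact. Given finitely many distinct points $\zeta_i$, the functions $s^le^{-\zeta_is}$ are linearly independent. Hence there is a finite dimensional subspace of $C_c^\infty((0,\bar s);\CC)$, spanned by real functions, on which the map sending $f$ to the jets of $\hat f$ at these points is bijective. If the points and the prescribed jets are symmetric under conjugation, then $f$ is real, by uniqueness.

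We first build a model for the behavior near one frequency.

\begin{lemma}\label{model}
There are $\chi\in C_c^\infty((0,\bar s);\CC)$ and $A\ne0$ such that $E=1+\hat\chi$ vanishes in $\Sigma$ only at $0$, and
$$E(\zeta)\equiv iA\zeta,\qquad E(\lambda+\zeta)\equiv A .$$
\end{lemma}

\begin{proof}
Let $W(\zeta)=(\zeta(\lambda-\zeta))^{d+1}$. Then $W(\zeta)/|\zeta|^{2d+2}\to1$ at infinity in $\Sigma$. So for a small $t_0>0$ we have $\re(1+t_0W)\ge c(1+|\zeta|)^{2d+2}$ on $\Sigma$, with $c>0$. Let $\ell(\zeta)$ equal $i\pi/2$ near $0$ and $-\log\zeta$ near $\lambda$. For an integer $M$, let $W_M$ be the polynomial of degree at most $2d+1$ with the same jets as $e^{\ell/M}$ at $0$ and $\lambda$. As $M\to\infty$, $W_M\to1$ coefficientwise. Fix $M$ so that $\re(W_M+t_0W)>0$ on $\Sigma$. The polynomial
$$\Phi(\zeta)=\zeta\,\big(W_M(\zeta)+t_0W(\zeta)\big)^M$$
vanishes in $\Sigma$ only at $0$, and satisfies $\Phi(\zeta)\equiv i\zeta$ and $\Phi(\lambda+\zeta)\equiv1$.

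Let $l$ be its degree and $c_0$ its leading coefficient. For $B\ge1$, partial fractions give
$$\Phi_B(\zeta):=\frac{\Phi(\zeta)}{(1+\zeta/B)^l}=c_0B^l+\hat f_B(\zeta),$$
where $f_B(s)$, $s>0$, is $e^{-Bs}$ times a polynomial in $(s,B)$. Since $|1+\zeta/B|\le1+|\zeta|$, we have $|\Phi_B(\zeta)|\ge c'\min\{1,|\zeta|\}$ on $\Sigma$, with $c'>0$ independent of $B$.

Let $B\to\infty$. Then $\int_{\bar s}^\infty e^s|f_B|\,ds\to0$, so there are $\tilde f_B\in C_c^\infty((0,\bar s);\CC)$ with $\int_0^\infty e^s|\tilde f_B-f_B|\,ds\to0$. Let $\tilde\Phi_B$ be $c_0B^l$ plus the transform of $\tilde f_B$. Its jets at $0$ and $\lambda$ tend to those of $\Phi$. By the interpolation fact, a correction of $\tilde f_B$ tending to zero makes them equal to those of $\Phi$.

Now $\tilde\Phi_B-\Phi_B$ vanishes at $0$, and tends to zero uniformly on $\Sigma$ together with its derivative. It is therefore $o(1)\min\{1,|\zeta|\}$ on $\Sigma$. For large $B$, the function $E=\tilde\Phi_B/(c_0B^l)$ has the required properties.
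\end{proof}

\begin{proof}[Proof of Proposition \ref{profile}]
\emph{Step 1: placing zeros on the imaginary axis.} Let $p=\nu+1$. Fix $\varpi\in(0,\infty)^n$ with rationally independent entries, and let $\omega=\Omega\varpi$, where $\Omega\to\infty$. Put $\chi_{e_j}=\chi$, $\chi_{-e_j}=\bar\chi$, and $\chi_m=0$ for the other $m\in\cZ$. Let $\mathcal F$ be an interpolation space for the points $0,\lambda$. With unknown $f_m\in\mathcal F$, define $\alpha$ by
\begin{equation}\label{ripple}
e^{-\mu s}\alpha(s)=e^{-\mu s}\alpha_*(s)+c_*\sum_{m\in\cZ}(i\omega_m)^{-p}\,(\chi_m+f_m)(s)\,e^{i\omega_ms}.
\end{equation}
Its transform satisfies
\begin{multline}\label{rescaled}
c_*^{-1}(i\omega_m)^pK(i\omega_m+\zeta)=c_*^{-1}(i\omega_m)^pK_*(i\omega_m+\zeta)\\
+\sum_{m'\in\cZ}\Big(\frac{\omega_m}{\omega_{m'}}\Big)^p(\hat\chi_{m'}+\hat f_{m'})(\zeta+i\omega_m-i\omega_{m'}).
\end{multline}
The ratios $\omega_m/\omega_{m'}$ do not depend on $\Omega$. By \eqref{asym} and the rapid decay of transforms of test functions, the right side tends to $1+\hat\chi_m+\hat f_m$, locally uniformly in $\zeta$.

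We require that, for each $m$, \eqref{rescaled} have the same jets as $1+\hat\chi_m$ at $0$ and $\lambda$. This is a square linear system for $(f_m)$, which converges to an invertible homogeneous system. For large $\Omega$ it has a unique solution, and the solution tends to zero. Uniqueness gives $f_{-m}=\bar f_m$, so $\alpha$ is real. The sum in \eqref{ripple} is supported in a fixed compact subset of $(0,\bar s)$, and its $C^\nu$ norm is $O(1/\Omega)$. Thus $\alpha/\alpha_*-1\to0$ in $C^\nu$. With $A_m:=K(\lambda+i\omega_m)\neq0$ we have $A_{-m}=\bar A_m$ and
\begin{equation}\label{Kjets}
\begin{gathered}
K(\lambda+i\omega_m+\zeta)\equiv A_m\quad(m\in\cZ),\\
K(i\omega_j+\zeta)\equiv iA_{e_j}\zeta,\qquad K(i\omega_m+\zeta)\equiv A_m\quad(|m|\ge2).
\end{gathered}
\end{equation}

We claim that for large $\Omega$ the simple zeros $\pm i\omega_j$ are the only zeros of $K$ in $\Sigma$. Suppose that $\zeta_\Omega$ is another one, along a sequence $\Omega\to\infty$. If $\zeta_\Omega-i\omega_m$ is bounded on a subsequence for some $m$, we apply Hurwitz's theorem to \eqref{rescaled}. Its limit $1+\hat\chi_m$ has no zero in $\Sigma$ if $|m|\ge2$, and only a simple zero at $0$ if $|m|=1$. This is a contradiction. Otherwise $|\zeta_\Omega-i\omega_m|\to\infty$ for all $m$. On $\Sigma$ we have
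\begin{gather*}
|K_*(\zeta)|\ge c(1+|\zeta|)^{-p},\qquad 1+|\zeta|\le C\Omega(1+|\zeta-i\omega_m|),\\
|K(\zeta)-K_*(\zeta)|\le C\Omega^{-p}\sum_m(1+|\zeta-i\omega_m|)^{-p-1}.
\end{gather*}
Hence $K(\zeta_\Omega)/K_*(\zeta_\Omega)\to1$, again a contradiction. We now fix a large $\Omega$.

\smallskip
\emph{Step 2: choice of $\beta_0$.} Let $\mathbf t=(t_m)_{m\in\cZ}$ be complex numbers with $t_{-m}=\bar t_m$. By interpolation, add to $e^{-\mu s}\alpha$ a real test function, real-linear in $\mathbf t$, whose transform has the constant jet $t_m/\bar A_m$ at $i\omega_m$, and zero jets at $0$, $\lambda$ and all $\lambda+i\omega_m$. Call the new transform $K_{\mathbf t}$, and put $\Pi_{\mathbf t}(\zeta)=K_{\mathbf t}(\zeta)K_{\mathbf t}(\lambda-\zeta)$. By \eqref{Kjets},
\begin{equation}\label{Pi}
\begin{aligned}
\Pi_{\mathbf t}(i\omega_j+\zeta)&\equiv t_{e_j}+i|A_{e_j}|^2\zeta,\\
\Pi_{\mathbf t}(i\omega_m+\zeta)&\equiv t_m+|A_m|^2\qquad(|m|\ge2),
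\end{aligned}
\end{equation}
and the jet of $\Pi_{\mathbf t}$ at $0$ does not depend on $\mathbf t$.

Let $\beta=2\beta_0/g$. Take $t_{\pm e_j}=-\beta$, and take any real $t_m\in(-\beta,\beta)$ for $|m|\ge2$. Let $\alpha_*(1+\psi_0)$ be the resulting profile, so that $\hat G_0=\Pi_{\mathbf t}/\beta$. By \eqref{asym}, $(\zeta(\lambda-\zeta))^p\,\Pi_{\mathbf t}(\zeta)\to c_*^2$ at infinity in vertical strips, uniformly for bounded $\mathbf t$. So $\hat G_0=O(|\zeta|^{-2})$, and $\re\Pi_{\mathbf t}>0$ on $\Sigma$ outside a fixed compact set. On that compact set, $\Pi_{\mathbf 0}$ has only the simple zeros $\pm i\omega_j$ and $\lambda\pm i\omega_j$. For small $\beta$, Rouch\'e's theorem shows that $\beta+\Pi_{\mathbf t}$ has one simple zero near each of these points, and no others in $\Sigma$. By \eqref{Pi} and symmetry, these points are themselves zeros. So $G_0$ is critical.

Define $\psi_b$ by replacing $t_m$ with $t_m+i\beta b_m$. Then \eqref{jets} holds with $a_{\pm e_j}=|A_{e_j}|^2/\beta$ and $a_m=(|A_m|^2+t_m)/\beta$ for $|m|\ge2$. For small $\beta$ these numbers are positive, and $\|\psi_0\|_{C^\nu}<\eta_1$.
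\end{proof}

\section{The amplitude equations and the proof of the main result}\label{sec:nf}

We apply Section \ref{sec:red} to the kernel $G_0$ of Proposition \ref{profile}, with $L=4d+4+r$. Put $I_j=|z_j|^2$, and $I^\cc=\prod_j I_j^{\cc_j}$ for $\cc\in\mathbb Z_{\ge0}^n$. The \emph{weight} of a monomial $\prod z_j^{k_j}\bar z_j^{\,l_j}$ is $k-l\in\mathbb Z^n$. For $m\in\mathbb Z^n$, the symbol $z^m$ denotes the monomial of weight $m$ and least degree:
$$z^m=\prod_{m_j>0}z_j^{m_j}\prod_{m_j<0}\bar z_j^{\,|m_j|}.$$
We write $k\preceq m$ if $z^k$ divides $z^m$, and $k\prec m$ if in addition $k\ne m$.

Since the $\omega_j$ are rationally independent, the only resonant monomials in the $j$-th component of $F(\cdot,\pp_0)$ are the $z_jI^\cc$. For $\pp$ near $\pp_0$, we diagonalize the linear part and remove the other monomials up to degree $4d+3$ by the Poincar\'e--Dulac procedure. Only finitely many divisors occur, and they stay away from zero. In the new coordinates, still called $z$, the reduced equation is
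\begin{equation}\label{nf}
\dot z_j=z_j\Lambda_j(I)+O(|z|^{4d+4}),\qquad\Lambda_j(I)=\sum_{|\cc|\le2d+1}\Lambda_{j\cc}(\pp)I^\cc .
\end{equation}

The part of weight $e_j$ of the Taylor polynomial of $\cV$ of degree $2d+1$ has the form $z_j\varphi_j(I)$, with $\varphi_j(0)$ near $1$. We take these $n$ functions as coordinates. This change commutes with the rotations of the $z_j$, so it preserves weights and the form \eqref{nf}. Thus we may assume that
\begin{equation}\label{normal}
\text{up to degree $2d+1$, the part of $\cV$ of weight $e_j$ is $z_j$.}
\end{equation}
All these changes of coordinates are smooth functions of $z$ and of the derivatives of $F$ and $\cV$ at $z=0$ of order at most $4d+3$. At $\pp_0$ they are tangent to the identity. Hence the $\Lambda_{j\cc}$ are $C^1$ in $\pp$. The right side of \eqref{nf} is $C^L$ in $z$, with $z$-derivatives continuous in $(z,\pp)$.

\begin{prop}\label{onto}
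The numbers $a_m$ in Proposition \ref{profile} can be chosen so that the map
$$b\longmapsto\big(\re\Lambda_{j\cc}(G_b,0)\big)_{1\le j\le n,\ |\cc|\le d}$$
vanishes at $b=0$ and has a surjective derivative there.
\end{prop}

\begin{proof}
\emph{Step 1: the equations for the Taylor coefficients.} Let $\pp=(G_b,0)$. We work with polynomials in $z,\bar z$ modulo terms of degree at least $2d+2$, and identify functions with their Taylor polynomials. Let
$$\cL=\sum_j\big(z_j\Lambda_j\partial_{z_j}+\bar z_j\bar\Lambda_j\partial_{\bar z_j}\big),\qquad\cW=N(\cV).$$
Composition with $\phi_t$ acts as $e^{t\cL}$. Since $v(t;z)=\cV(\phi_tz)$, equation \eqref{conv} at $t=0$ becomes
\begin{equation}\label{formal}
\cV+\hat G_b(\cL)\cV=\hat G_b(\cL)\cW,\qquad\hat G_b(\cL)=\int G_b(t)e^{-t\cL}dt .
\end{equation}
The terms of degree one show that $\Lambda_{j0}$ is the zero of $1+\hat G_b$ near $i\omega_j$. By \eqref{jets},
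\begin{equation}\label{level1}
\partial\Lambda_{j0}/\partial b_{e_k}=-\delta_{jk}/a_{e_j}\quad\text{at }b=0 .
\end{equation}

From now on we keep all $b_{e_j}=0$, so that $\Lambda_{j0}=i\omega_j$. On polynomials of weight $m$ we then have $\cL=i\omega_m+\cL'$. The derivation $\cL'$ preserves weights and raises degrees by at least two, so $(\cL')^{d+1}=0$. Thus $\hat G_b(\cL)$ is determined by the jets in Proposition \ref{profile}. Denoting parts of weight $m$ by a subscript, we rewrite \eqref{formal} as
\begin{align}
\cV_m&=h_m\cW_m,\qquad h_m=\frac{a_m+ib_m}{1+a_m+ib_m}\qquad(|m|\ge2),\label{e1}\\
\cV_0&=h(\cL')\cW_0,\label{e2}\\
\cL'z_j&=\cL'\cW_{e_j}+\frac i{a_{e_j}}\cW_{e_j},\label{e3}
\end{align}
together with the conjugate of \eqref{e3}. Here $h$ is the jet of $\hat G_b/(1+\hat G_b)$ at $0$. It is real and does not depend on $b$.

\smallskip
\emph{Step 2: the point $b=0$.} We show by induction on the degree that $\cV$ has real coefficients and $\cL'z_j$ has imaginary ones. This holds in degree one. Suppose it holds below degree $l$. Since $N$ begins with quadratic terms, $\cW$ is real up to degree $l$, and $\cL'\cW$ is imaginary up to degree $l$. Also $\cL'I_j=2I_j\re\Lambda_j$ vanishes up to degree $l$. So does $\cL'\cW_0$, because $\cW_0$ is a polynomial in $I$. As the $h_m$ are real, \eqref{e1}--\eqref{e3} give the claim in degree $l$. Hence $\re\Lambda_{j\cc}=0$ for $|\cc|\le d$.

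\smallskip
\emph{Step 3: choice of the $a_m$.} At $b=0$, let $v_m$, $w_m$ and $n_m$ be the coefficients of $z^m$ in $\cV$, $\cW$ and $N'(\cV)$. They are real and even in $m$, and $n_0=0$. We have $v_{\pm e_j}=1$, and for $|m|\ge2$
$$v_m=h_mw_m,\qquad w_m=\sum_{l\ge2}N_l\sum_{\substack{k^1+\dots+k^l=m\\ 0\ne k^i\preceq m}}v_{k^1}\cdots v_{k^l}.$$
By induction, $w_m$ is a polynomial of degree at most $|m|-2$ in the variables $h_k$, where $k\prec m$ and $|k|\ge2$. Only $l=2$ contributes to its homogeneous part of degree $|m|-2$. That part is therefore $N_2^{|m|-1}$ times a nonzero polynomial with nonnegative coefficients. Since $N_2\neq0$, the polynomial $w_m$ is not zero. It depends only on $N$, and no two of its variables have opposite indices. As $h_k=a_k/(1+a_k)$ and the $a_k$ range over an open set, we can choose them so that
\begin{equation}\label{wm}
w_m\neq0\qquad\text{for }2\le|m|\le d+1 .
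\end{equation}

\smallskip
\emph{Step 4: which coefficients depend on $b_m$.} For a monomial $\mm$ of degree at least two, let $\upsilon(\mm)$ be its coefficient in $\cL'z_j$ if its weight is $e_j$, in $\cL'\bar z_j$ if its weight is $-e_j$, and in $\cV$ otherwise. The coefficient of $\mm$ in $\cW$ is a polynomial in the values of $\upsilon$ at proper divisors of $\mm$. The same is true of its coefficient in $(\cL')^l\cW$. Indeed, if $\mathfrak n$ has degree at least two, the coefficient of $\mathfrak nI^\cc$ in $\cL'\mathfrak n$ is a combination of the $\upsilon(z_kI^\cc)$ with $z_k\mid\mathfrak n$ and the $\upsilon(\bar z_kI^\cc)$ with $\bar z_k\mid\mathfrak n$.

Fix $m$ with $2\le|m|\le d+1$, and vary only $b_m=-b_{-m}$. In \eqref{e1}--\eqref{e3} only $h_{\pm m}$ change. Every monomial of weight $\pm m$ is divisible by $z^{\pm m}$. So, by induction on the degree, $\upsilon(\mm)$ and the coefficient of $\mm$ in $\cW$ are constant unless $z^m$ or $z^{-m}$ divides $\mm$.

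Put $[m]=(|m_1|,\dots,|m_n|)$. If $z^{\pm m}$ divides $z_jI^\cc$, then $\cc+e_j\ge[m]$ componentwise. Hence
\begin{equation}\label{triang}
\partial\Lambda_{j\cc}/\partial b_m=0\qquad\text{if }|\cc|\le|m|-1\text{ and }\cc+e_j\ne[m].
\end{equation}

\smallskip
\emph{Step 5: the remaining derivatives.} We claim that at $b=0$
\begin{equation}\label{golden}
\frac{\partial\Lambda_{j\cc}}{\partial b_m}=-\frac{m_j\,w_m^2}{a_{e_j}(1+a_m)^2}\qquad\text{if }\cc+e_j=[m].
\end{equation}
Both sides change sign with $m$, so we may assume $m_j>0$.

For $e_j\preceq k\preceq m$ let $\mm_k=z^mz^{k-m}$. This monomial has weight $k$, and $\mm_m=z^m$, $\mm_{e_j}=z_jI^\cc$. No $\mm_k$ is divisible by $z^{-m}$. The divisors of $\mm_k$ which are divisible by $z^m$ are the $\mm_{k'}$ with $k\preceq k'\preceq m$, and $\mm_k/\mm_{k'}=z^{k-k'}$.

Let a dot denote $\partial/\partial b_m$ at $b=0$. Let $x_k$ and $\tilde x_k$ be the coefficients of $\mm_k$ in $\dot\cV$ and in $\dot\cW=N'(\cV)\dot\cV$. By Step 4 and \eqref{e1},
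$$x_m=\dot h_mw_m,\qquad\tilde x_k=\sum_{k\prec k'\preceq m}n_{k'-k}\,x_{k'},\qquad x_k=h_k\tilde x_k\quad(e_j\prec k\prec m).$$
Iterating, we find $\tilde x_{e_j}=\dot h_mw_mT$, where
$$T=\sum_{e_j=k^0\prec k^1\prec\dots\prec k^l=m}n_{k^1-k^0}\,h_{k^1}\,n_{k^2-k^1}\cdots h_{k^{l-1}}\,n_{k^l-k^{l-1}},$$
and the sum runs over chains of every length $l\ge1$.

To evaluate $T$, apply $z_j\partial_{z_j}$ to $\cW=N(\cV)$ and take the coefficient of $z^k$. For $e_j\prec k\preceq m$ this gives
$$k_jw_k=n_{k-e_j}+\sum_{e_j\prec k'\prec k}n_{k-k'}\,h_{k'}\,k'_jw_{k'} .$$
Iterating this identity produces the same sum over chains. Hence $T=m_jw_m$.

Finally, take the coefficient of $\mm_{e_j}$ in \eqref{e3}. In $\cL'\cW_{e_j}$ it involves only coefficients attached to proper divisors of $\mm_{e_j}$ whose weight is plus or minus a unit vector. None of these is divisible by $z^{\pm m}$, so this term has derivative zero. Thus $\dot\Lambda_{j\cc}=i\tilde x_{e_j}/a_{e_j}$. Since $\dot h_m=i/(1+a_m)^2$, we obtain \eqref{golden}.

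\smallskip
\emph{Step 6: surjectivity.} Group the coefficients $\re\Lambda_{j\cc}$ according to $|\cc|+1$, and the parameters $b_m$ with $|m|\le d+1$ according to $|m|$. By \eqref{triang} the derivative is block triangular, so it suffices to show that each diagonal block is onto. The first is onto by \eqref{level1}. Each later block splits according to the common value $\mathbf a$ of $\cc+e_j$ and $[m]$. The rows belonging to $\mathbf a$ are indexed by the $j$ with $\mathbf a_j>0$. By \eqref{wm} and \eqref{golden}, up to nonzero factors on rows and columns, the columns are the vectors $(\pm\mathbf a_j)_{j:\,\mathbf a_j>0}$, with all choices of signs. These vectors span.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Choice of the data.} Translate $D$ into $(0,\infty)^n$. Decrease $\eta$ so that every field within $\eta$ of $X$ points strictly inward on $\partial D$. By polynomial approximation in $C^r$, there are real polynomials $P_1,\dots,P_n$ such that
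$$\big\|\big(\xi_jP_j(\xi)\big)_j-X\big\|_{C^r(D)}<\eta/2,\qquad P_j(0)<0 .$$
The second condition can be imposed because $0\notin D$. Let $d\ge1$ bound their degrees. Apply Propositions \ref{profile} and \ref{onto}, with $\eta_1<\eta/2$ so small that the transform $K$ of $\alpha_*(1+\psi_0)$ satisfies
\begin{equation}\label{q0}
K(\lambda)R'(Q_*)-2\beta_0Q_*/K(0)>0 .
\end{equation}

Let $G_{b,\kappa}=g\gamma$ be the kernel \eqref{gamma} of the profile $\alpha_*(1+\psi_b)$. It is a polynomial in $(b,\kappa)$ with values in $L^1(-\bar s,\bar s)$, and $G_{b,0}=G_b$. For a small $\rho>0$ we put
$$\e=\rho^{2d+1},\qquad\kappa=\rho^2,\qquad\bar v=0 .$$
The coefficients of the polynomials $\e P_j(I/\rho^2)$ are $O(\rho)$. By Proposition \ref{onto} and the implicit function theorem, with $(\kappa,\bar v)$ as additional parameters, there is $b=b(\rho)\to0$ such that at $\pp=(G_{b,\kappa},\bar v)$
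\begin{equation}\label{target}
2\re\Lambda_j(I)=\e P_j(I/\rho^2)+\text{terms of degree at least }d+1 .
\end{equation}
The coefficients of the last terms stay bounded as $\rho\to0$.

We take $\psi=\psi_b$ and $\beta_1=1/(2\kappa)$. We choose $q_0$ so that $\bar Q=Q_*+\bar v$ solves the equation in Lemma \ref{basic}$(iv)$. The data then have parameter $\pp$. As $\rho\to0$, $q_0$ tends to the left side of \eqref{q0}. So for small $\rho$ we have $q_0>0$, $\|\psi\|_{C^\nu}<\eta$ and $\pp\in\mathcal P$.

\smallskip
\emph{Proof of $(i)$.} Substitute $z_j=\rho\sqrt{\xi_j}\,e^{i\theta_j}$ in \eqref{nf}, with $(\xi,\theta)\in D\times\TT^n$. By \eqref{target},
\begin{align*}
\dot\xi_j&=\e\,\xi_jP_j(\xi)+O(\rho^{2d+2})+O(\rho^{4d+3}),\\
\dot\theta_j&=\im\Lambda_j(\rho^2\xi)+O(\rho^{4d+3}).
\end{align*}
The estimates hold in $C^r$, and only the last term on each line depends on $\theta$. We have $\rho^{2d+2}=\rho\e$ and $\rho^{4d+3}=\rho\e^2$, while $\im\Lambda_j(\rho^2\xi)\to\omega_j$ in $C^r$. For small $\rho$ this is \eqref{flow}, with the stated bounds. In particular the corresponding set $\mathcal D\subset\CC^n$ is forward invariant, and $\phi_1$ maps it into its interior.

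By \eqref{B}, as $z\to0$ and $\rho\to0$ the derivative of $\cY$ tends to the real-linear map
\begin{equation}\label{DY}
z\longmapsto-\frac g{\beta_0}\,e^{-\mu s}\re\sum_jK(\lambda-i\omega_j)z_je^{-i\omega_js}.
\end{equation}
This map is injective, because $K(\lambda-i\omega_j)\ne0$ and the $\omega_j$ are distinct and positive. So for small $\rho$ the map $\cY$ embeds a fixed ball about $0$, which contains $\mathcal D$. Put $\cM=\cY(\mathcal D)$. On $\cM$ the output is $Q_*+O(\rho)$. Proposition \ref{track} and \eqref{transfer} give $(i)$.

\smallskip
\emph{Proof of $(ii)$.} Apply \eqref{tracking} with $\cY(z')$ a point of $\cM$ nearest to $x$, $z'\in\mathcal D$. If $\dist(x,\cM)$ is small, then $\phi_tz$ is close to $\mathcal D$ for $0\le t\le1$, and $\phi_1z\in\mathcal D$. Hence $\tilde S(t)x$ stays close to $\cM$ for all $t\ge0$, and it equals $S(t)x$ by \eqref{transfer}. Take $x'=\cY(\phi_1z)$.

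\smallskip
\emph{Proof of $(iii)$ and $(iv)$.} On $\cM$, as $\rho\to0$, we have uniformly $Q\to Q_*$, $u_1\to0$, $u_0\to Q_*/K(0)$ and $y(t,s)\to e^{-\mu s}Q_*/K(0)$. This gives $(iii)$. The equilibrium $\cY(0)$ is not in $\cM$, since $0\notin\mathcal D$. By \eqref{target}, $\re\Lambda_{j0}=\e P_j(0)/2<0$, so $z=0$ is locally exponentially stable for $\phi_t$. Now \eqref{tracking} with $z'=0$ and \eqref{transfer} give $(iv)$.

\smallskip
\emph{Nearby data.} Fix $\rho$. The parameter $\pp$, the equilibrium and the operator $\mathcal B$ depend continuously on the data. The reduced vector field depends continuously on $\pp$, in the $C^r$ topology on compact sets. All the inequalities used above are strict, so they persist.
\end{proof}

\section{Cycles and chaos for vintage capital with linear-quadratic cost}\label{sec:ex}

In the two corollaries, $\lambda,\mu,\bar s,R,q_1$ and $\alpha_*$ are as in Theorem \ref{main}, and the data are those it provides. In particular they apply to each revenue in \eqref{examples} and every $\lambda>0$. The profile may be taken strictly log-concave, or uniformly close to $\bar s-s$, by Remark \ref{refex}. The unique equilibrium is locally exponentially stable.

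\begin{cor}
For every integer $M\ge1$ there is a nonempty open set of data for which the problem has at least $M$ distinct nonconstant periodic optimal trajectories, each orbitally asymptotically stable in $H$.
\end{cor}

\begin{proof}
Take $n=r=1$, $D=[\frac34,M+\frac14]$, $X(\xi)=-\sin2\pi\xi$, and $\eta$ small. Since $\omega>1$, we may write \eqref{flow} as
$$\frac{d\xi}{d\theta}=\frac{\e(X+E_1)}{\omega+E_2}.$$
On each interval $[l-\frac18,l+\frac18]$, $1\le l\le M$, the right side points inward at the ends and has a negative derivative in $\xi$. The return map is thus a contraction of this interval, and its fixed point gives an attracting cycle in $\cM$. Stability in $H$ follows from \eqref{lip} and Theorem \ref{main}$(ii)$.
\end{proof}

So the long run behavior of the firm can depend on its initial capital, although the problem is strictly concave and has a single steady state.

\begin{cor}
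There is a nonempty open set of data for which the optimal semiflow, restricted to the attracting manifold $\cM$, has positive topological entropy. For these data it has sensitive dependence on initial conditions at every point of $\cM$, and every trajectory in $\cM$ has a positive Lyapunov exponent.
\end{cor}

\begin{proof}
Let $\mathsf A=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$, with eigenvalues $e^{\pm\ell}$, $\ell>0$, and eigenvectors $\mathbf e_\pm$. Let $\mathsf M$ be the quotient of $\TT^2\times\RR$ by $(a,h+1)\sim(\mathsf Aa,h)$. The fields $e^{-\ell h}\mathbf e_+$, $e^{\ell h}\mathbf e_-$ and $\partial_h$ form a frame on $\mathsf M$. Embed $\mathsf M$ in $\RR^7$. The normal bundle is stably trivial and has rank $4>3$, so it is trivial. A closed tubular neighborhood is thus $D=\mathsf M\times\{w\in\RR^4:|w|\le1\}$. We apply Theorem \ref{main} to $X=\partial_h-w\cdot\partial_w$, with $r=1$.

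Complete the frame by the fields $\partial_{w_i}$ and $\e^{-1}\partial_{\theta_j}$. In this frame, and in the time $\e t$, the variational equation of \eqref{flow} has the matrix
$$\mathrm{diag}(\ell,-\ell,0,-1,-1,-1,-1,0,\dots,0)+O(\eta),$$
with a constant depending only on $D$ and $X$. Here we use the bound on $\partial_\theta E_i$. Write a tangent vector as $(V_1,V_2)$, where $V_1$ is its first component. For small $\eta$, the cone $|V_2|\le|V_1|$ is forward invariant, and within it $|V_1(t)|\ge e^{\ell\e t/2}|V_1(0)|$. This gives the positive Lyapunov exponent.

Call $\int|V_1|$ the width of a regular arc tangent to the cone. Locally, $V_1$ is a positive multiple of the differential of a coordinate, and this coordinate is monotone along the arc. By compactness there are $\delta_0,\delta_1>0$ such that the ends of every such arc of width $\delta_0$ are at distance at least $\delta_1$ in $H$. Through each point of $\cM$ there are arbitrarily short arcs tangent to the cone, and their images eventually reach width $\delta_0$. This is sensitive dependence.

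Finally, take an arc of width $\delta_0$. Its image at time $t$ contains at least $e^{\ell\e t/2}$ points spaced by width $\delta_0$. For any two of them, the subarc joining their trajectories had width exactly $\delta_0$ at some time in $[0,t]$. The trajectories were then at least $\delta_1$ apart. So the entropy is at least $\ell\e/2$.
\end{proof}

We end by showing that the fluctuations of investment need not be small compared with its equilibrium value $\bar u_0$. The price is that the equilibrium output is taken close to zero.

\begin{prop}\label{large}
Let $R$ be one of the revenues \eqref{examples}. Then the data in Theorem \ref{main} can be chosen so that, in addition, every trajectory in $\cM$ satisfies
$$0<\liminf_{t\to\infty}u_0(t)<\eta\,\bar u_0,\qquad\limsup_{t\to\infty}u_0(t)>(2-\eta)\,\bar u_0 .$$
\end{prop}

\begin{proof}
Replace $R$ on $(-\infty,0)$ by a smooth concave continuation with Lipschitz derivative, and repeat the proof of Theorem \ref{main} with $Q_*=0$. The positivity of $Q_*$ was used only for $(iii)$.

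Let $\eta'=\eta/4$. At the start, translate $D$ so far that $\min_D\sqrt{\xi_j}\ge(1-\eta')\max_D\sqrt{\xi_j}$ for all $j$. Put
$$B=\frac g{\beta_0}\sum_j|K(\lambda-i\omega_j)|\max_D\sqrt{\xi_j},$$
and take $\bar v=(1+\eta')K(0)B\rho$ instead of $\bar v=0$. The implicit function theorem applies as before. Since $u_1=O(\rho^2)$, we have $\bar u_0=(1+\eta')B\rho+o(\rho)$. As in \eqref{DY}, on $\cM$
$$u_0=\bar u_0-\rho\,\frac g{\beta_0}\re\sum_jK(\lambda-i\omega_j)\sqrt{\xi_j}\,e^{i\theta_j}+o(\rho).$$
Hence $u_0$, $y$ and $Q$ are bounded below by a positive multiple of $\rho$, on $\cM$ and at the equilibrium. This gives $(iii)$. It also shows that the trajectories in $(i)$, $(ii)$ and $(iv)$ have positive output, once the neighborhoods are small enough. By \eqref{mp} they are therefore optimal for the original $R$.

The linear flow with frequency $\omega$ is minimal on $\TT^n$, and $\dot\theta\to\omega$ uniformly as $\rho\to0$. So for small $\rho$, in every time interval of a fixed length, the phases come as close as we wish to those which maximize the last sum, and to those which minimize it. At such phases $|u_0-\bar u_0|\ge(1-\eta')B\rho-o(\rho)$. Since $(1-\eta')/(1+\eta')>1-\eta/2$, the assertion follows.
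\end{proof}

\end{document}
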